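# Eventually Static Refinement of Decentralized Symbolic Controllers, with a Tight Bound on the Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional synthesis method of Mallik, Schmuck, Soudjani and Majumdar produces dynamic controllers. Each runs a copy of its abstraction, and a general temporal specification adds memory of its own. We show that both kinds of memory can be moved into the low-order digits of the plant state. Suppose that the neighbors of a component move at bounded speed, and that one state coordinate is actuated with a gain that does not depend on them. Under the method's Lyapunov conditions, every finite-memory abstract controller can then be refined, at unchanged precision, to a feedback that is a fixed function of the current reading from the third sample on. This holds on compact sets of initial states that satisfy the bisimulation inequality strictly. The price is a sampling period $h$ inversely proportional to the number of controller states, and a sensor of resolution $h^2$.

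We prove matching bounds for a linear component of dimension $n$ whose disturbance has amplitude at most $\kappa\le1$ and $r$-th derivative at most $L$. For small $h$ and small $\theta=\min\{\kappa,Lh^r\}$, the largest modulus in which an eventually static feedback can count laps is $\Theta(h^{1-n}\theta^{-n})$. Hence the inverse dependence of $h$ on memory is optimal. If disturbances may jump at sampling instants, as in the sampled model behind disturbance bisimulation, the modulus for $n=1$ stays bounded as $h\to0$. No relation on that model can therefore deliver the improvement.

## I. Introduction

Abstraction-based synthesis replaces a continuous system by a finite model, solves a game on the model, and refines the winning strategy to a controller [2]. Mallik, Schmuck, Soudjani and Majumdar [1] made this procedure compositional for continuous-time networks. Each component treats the states of its neighbors as a disturbance, is related to its model by a *disturbance bisimulation*, and receives its own controller.

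These controllers need memory for two reasons. First, a concrete state is related to many abstract states, so the controller must track one of them. Sec. VII-C of [1] notes that this prevents a direct static refinement, and suggests a stronger relation as a remedy. Second, winning strategies for $\omega$-regular specifications need memory in general [3]. Strengthening the relation does nothing about this second kind.

In this paper we ask how far both kinds can be removed. The only other place to keep data is the plant state, and the neighbors overwrite it. In one sampling period $h$ they displace the state by an unknown amount of order $h$. This may be far more than the controller can achieve with its spare input, so data written modulo a small period are shifted by an arbitrary residue.

The way out is a hypothesis that [1] already makes, but uses only within a sampling period: neighbors have bounded speed. Two successive displacements $d,d'$ then differ by $O(h^2)$. A controller that aims at $c$ lands at $c+d$. If it next aims at $-(c+d)$, it lands at $-c+(d'-d)$, and $c$ can be recovered. Two difficulties remain. A static feedback does not know which of the two steps it is executing, and the intermediate value $c+d$ can be anything. It also has no clock to tell it when the emulated controller should act. We resolve both, and show that the resulting storage capacity is optimal.

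### Outline and Contributions

*Part I* (Sec. II–III) builds a register in the state of a sampled system with slowly varying drift. Theorem 1 uses it to implement a finite-state controller by three look-up tables: one for each of the first two samples, and one for all later samples.

*Part II* (Sec. IV–V) treats nonlinear components with Lipschitz disturbances and one actuated coordinate whose gain is independent of the disturbance. Theorem 2 emulates any $M$-state controller, including its timing, with period $h=\Theta(1/M)$ and sensor resolution $h^2$. The input error and the initial delay can be prescribed arbitrarily small. Theorem 3 and Corollary 1 apply this to the controllers of [1]. For initial states strictly inside the relation, the input error fits into slack that [1] leaves unused, so the precision is unchanged.

*Part III* (Sec. VI) gives a linear example with matching upper and lower bounds in every dimension and for every order of smoothness (Theorem 4). It shows that the rate in Theorem 2 is optimal, that some start-up is necessary, and that the result fails in the sampled model of [1].

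### Related Work

The closest works concern controller refinement. Girard [4] obtains static controllers from approximate bisimulations for safety and reachability. Feedback refinement relations [5] remove the copy of the abstraction for all specifications, but retain the memory of the abstract controller. Calbert et al. [6], [7] characterize the relations that support particular refinement architectures, including a memoryless one. These results concern a fixed sampled transition system. We are not aware of an earlier result that removes the strategy's own memory for arbitrary specifications under disturbances. The lower bounds of [8] concern the size of abstractions of autonomous systems, which is a different resource.

Using a plant to carry information is an old idea. It appears in Witsenhausen's example [9], in control sharing [10], in Sahai and Mitter's use of the plant as a feedback channel [11], and in oblivious robots that store data in their positions [12]. Here the data must survive an adversarial shift that may be much larger than the signal carrying them. Cancelling an unknown offset by reflection is Hahn's spin echo [13]. Its higher-order form uses Prouhet's signs [14], as in concatenated dynamical decoupling [15]. Those schemes are driven by an external clock, which a static feedback lacks.

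## II. Control Systems and Controllers

### A. Preliminaries

We write $\|\cdot\|$ for the infinity norm, $\mathbb B_\omega(x)$ for the closed ball, $e_1$ for the first unit vector, and $\Delta d_k=d_{k+1}-d_k$. We set $\operatorname{sign}0=1$.

A *component* $\Sigma$ is a system
$$\dot\xi=f(\xi,\mu,\nu)$$
with $f$ locally Lipschitz, together with compact sets $X\subset\mathbb R^n$, $U\subset\mathbb R^m$, $W\subset\mathbb R^p$ of states, inputs and disturbances. Let $\chi$ bound $\|f\|$ on $X\times U\times W$. Let $\mathcal W_L$ be the set of $L$-Lipschitz signals with values in $W$.

When $\Sigma$ is sampled with period $h$, the controller receives a *reading* $\tilde x_k\in X$ with
$$\|\tilde x_k-\xi(kh)\|\le h^2,$$
and holds an input $u_k\in U$ on $[kh,(k+1)h)$. The reading error may be adversarial. In particular, the sensor may be a quantizer with finitely many values.

### B. Controllers

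**Definition 1.** A *finite-state controller* $\mathcal C$ with outputs in a finite set $\hat U$ consists of a finite set $Q$, a state $q^{\rm in}\in Q$, and maps $\mathrm{nxt}:Q\times X\to Q$ and $\mathrm{out}:Q\to\hat U$. Its *run* on $x_0,x_1,\dots$ is given by $q_j=\mathrm{nxt}(q_{j-1},x_j)$, with $q_{-1}=q^{\rm in}$.

**Definition 2.** A causal controller is *eventually static* if there are $k_0$ and $g:X\to U$ such that $u_k=g(\tilde x_k)$ for all $k\ge k_0$. A *table controller* is the special case
$$u_k=g_{\min\{k,2\}}(\tilde x_k),\qquad g_0,g_1,g_2:X\to U.$$

Our constructions give table controllers. The lower bound in Theorem 4 holds for all eventually static controllers.

## III. Storing Data in a Disturbed State

We use two registers. A coarse one holds a short tag that can be read at every sample. A fine one holds the controller state, which is readable only at some samples.

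### A. The Coarse Register

**Lemma 1.** *Let $A\ge1$, $\mathbb T=\mathbb R/16A\mathbb Z$ and $\mathsf T=\{0,\dots,A-1\}$. There are maps $\mathrm{rd}:\mathbb T\to\mathsf T$ and $\mathrm{wr}_1,\mathrm{wr}:\mathbb T\times\mathsf T\to\mathbb T$ with the following property. Let $v_0,v_1,\dots$ be reals with $|\Delta v_k|\le1/(10A)$, let $\mathsf t_2,\mathsf t_3,\dots\in\mathsf T$, and put*
$$z_1=v_0,\qquad z_2=\mathrm{wr}_1(z_1,\mathsf t_2)+v_1,\qquad z_{k+1}=\mathrm{wr}(z_k,\mathsf t_{k+1})+v_k\quad(k\ge2).$$
*Then $\mathrm{rd}(z_k)=\mathsf t_k$ for all $k\ge2$.*

*Proof.* Let $\vartheta=1/(10A)$. For an integer $\hat v\in\mathbb T$ with residue $i\in\{0,1,2,3\}$ modulo 4, define
$$E(\mathsf t,\hat v)=\hat v-i+\frac{4\mathsf t+i}{4A},\qquad O(\mathsf t,i)=4(4\mathsf t+i)+\frac52 .$$
The *even cells* are $E(\mathsf t,\hat v)+[-\vartheta,\vartheta]$, and the *odd cells* are $O(\mathsf t,i)+[-1,1]$.

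Distinct even centers are at least $1/(4A)>2\vartheta$ apart, and distinct odd centers are at least 4 apart. Modulo 4, even cells lie in $[-\vartheta,1)$ and odd cells in $[3/2,7/2]$. So all cells are disjoint. A point of a cell determines the type of the cell, its parameters, and the offset from its center. Let $\mathrm{rd}$ return the parameter $\mathsf t$. Outside the cells, define $\mathrm{rd}$ and $\mathrm{wr}$ arbitrarily.

We maintain the following invariant at even $k$:
$$|z_k-E(\mathsf t_k,\hat v)|\le\vartheta\quad\text{and}\quad|v_k-\hat v|\le1\quad\text{in }\mathbb T,\text{ for some integer }\hat v.\tag{1}$$

*Start.* Let $\hat v$ be an integer nearest to $z_1$, and set $\mathrm{wr}_1(z_1,\mathsf t)=E(\mathsf t,\hat v)-z_1$. Then $z_2=E(\mathsf t_2,\hat v)+\Delta v_0$ and $|v_2-\hat v|\le\frac12+2\vartheta\le1$.

*Even step.* On an even cell with parameter $\hat v$, set $\mathrm{wr}(z,\mathsf t)=O(\mathsf t,i)-\hat v$. By (1),
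$$z_{k+1}=O(\mathsf t_{k+1},i)+e,\qquad e=v_k-\hat v\in[-1,1].$$
This point lies in an odd cell with the correct tag.

*Odd step.* On an odd cell, the point reveals $i$ and $e$, though not $\hat v$. Let $s$ be an integer nearest to $e$, let $i'=(i+s)\bmod4$, and set
$$\mathrm{wr}(z,\mathsf t)=s-e-i'+\frac{4\mathsf t+i'}{4A}.$$
Since $v_k=\hat v+e$, we get $z_{k+2}=E(\mathsf t_{k+2},\hat v+s)+\Delta v_k$. Moreover, $|v_{k+2}-\hat v-s|\le2\vartheta+\frac12\le1$. Thus (1) holds at $k+2$. ∎

Relative to the length of the circle, Lemma 1 tolerates a variation of $1/(160A^2)$. The square cannot be avoided.

**Proposition 1.** *On a circle of length 1, suppose that maps $\mathrm{rd},\mathrm{wr}$ with $A$ tags, after any fixed finite start-up procedure, ensure $\mathrm{rd}(z_k)=\mathsf t_k$ whenever $|\Delta v_k|\le\vartheta$ throughout. Then $A^2\le\lceil1/\vartheta\rceil$.*

*Proof.* Let $K=\lceil1/\vartheta\rceil$, and let $Z_{\mathsf t}$ be the set of points of $\frac1K\mathbb Z/\mathbb Z$ that are read as $\mathsf t$. Fix $\mathsf t$ and $0\le i<K$. Write $\mathsf t$ forever, and choose each $v_k\in[i/K,(i+1)/K)$ so that $z_{k+1}\in\frac1K\mathbb Z/\mathbb Z$. This sequence is admissible.

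For large $k$, the pair $(z_k,z_{k+1})\in Z_{\mathsf t}^2$ determines $v_k=z_{k+1}-\mathrm{wr}(z_k,\mathsf t)$, and hence $i$. So $|Z_{\mathsf t}|^2\ge K$. The sets $Z_{\mathsf t}$ are disjoint, which gives $A\sqrt K\le K$. ∎

To store more, we give up readability at every sample.

### B. The Fine Register

Let $\epsilon_i=1$ or $-1$ according as $i$ has an even or odd number of binary ones.

**Lemma 2.** *Let $r\ge1$, $\varrho>0$ and $d_0,\dots,d_{2^r-1}\in\mathbb R^\ell$. In $\mathbb R^\ell/\varrho\mathbb Z^\ell$, put*
$$\zeta_1=c+d_0,\qquad\zeta_{i+1}=\epsilon_i\epsilon_{i-1}\zeta_i+d_i\quad(1\le i<2^r).$$
*Then $(-1)^r\zeta_{2^r}$ is within $2^{r(r-1)/2}\max_k\|\Delta^rd_k\|$ of $c$.*

*Proof.* We have $\epsilon_i\zeta_{i+1}=\epsilon_{i-1}\zeta_i+\epsilon_id_i$ and $\epsilon_{2^r-1}=(-1)^r$. Hence $(-1)^r\zeta_{2^r}=c+\sum_i\epsilon_id_i$. With $S$ the forward shift,
$$\sum_{i<2^r}\epsilon_iS^i=\prod_{j<r}(1-S^{2^j})=(1-S)^r\prod_{j<r}(1+S+\dots+S^{2^j-1}).$$
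The last product has nonnegative coefficients with sum $2^{r(r-1)/2}$. ∎

### C. Combining the Registers

Fix $\hat U$ and $\omega>0$ with $\mathbb B_\omega(\hat u)\subseteq U$ for all $\hat u\in\hat U$. A *predictor of radius $\rho$* is a map $P:X\times U\to\mathbb R^\ell$ such that each set $P(x,\mathbb B_\omega(\hat u))$, for $x\in X$ and $\hat u\in\hat U$, contains a ball of radius $\rho$. Let $y_k$ consist of the first $\ell$ coordinates of $\tilde x_k$. The *drift* is
$$d_k=y_{k+1}-P(\tilde x_k,u_k).$$

**Theorem 1.** *Let $P$ be a predictor of radius $\rho$, and let $\mathcal C$ have $M$ states and outputs in $\hat U$. For $r\ge1$ put*
$$A=2^r|\hat U|+1,\qquad\varrho=\frac{\rho}{320A^2},\qquad k_j=2+2^rj.$$
*There is a table controller such that, on every closed-loop trajectory with*
$$\|\Delta d_k\|\le\varrho,\qquad2^{r(r-1)/2}\|\Delta^rd_k\|<\frac{\varrho}{2\lceil M^{1/\ell}\rceil},\tag{2}$$
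*we have $\|u_k-\mathrm{out}(q_j)\|\le\omega$ for $k_j\le k<k_{j+1}$. Here $(q_j)$ is the run of $\mathcal C$ on $(\tilde x_{k_j})$. The conclusion at step $k$ needs (2) only for $d_0,\dots,d_{k-1}$.*

Condition (2) places no bound on the size of the drift itself.

*Proof.* The coarse register is $z_k=16A\,y_{k,1}/\rho\in\mathbb T$. The fine register is $\zeta_k=y_k\bmod\varrho$.

Given $x$, $\hat u$ and a target for each register, choose the input as follows. Take a point within $\rho/2$ of the center of the ball in $P(x,\mathbb B_\omega(\hat u))$ whose first coordinate meets the coarse target. Shift it by a vector of norm at most $\varrho/2$ so that it meets the fine target. The result is still in the ball, so it equals $P(x,u)$ for some $u\in\mathbb B_\omega(\hat u)$.

With this input, $\zeta_{k+1}$ is the fine target plus $d_k$. Likewise, $z_{k+1}$ is the coarse target plus $v_k$, where $\rho v_k/(16A)$ is the first coordinate of $d_k$ plus that of the shift. By (2),
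$$|\Delta v_k|\le\frac{16A}{\rho}\cdot2\varrho=\frac1{10A},$$
so Lemma 1 applies.

We use the tags *new*, *read*, and $(i,\hat u)$ for $1\le i<2^r$ and $\hat u\in\hat U$. There are at most $A$ of them. Give each state of $\mathcal C$ its own codeword in the grid of spacing $\varrho/\lceil M^{1/\ell}\rceil$ in $\mathbb R^\ell/\varrho\mathbb Z^\ell$.

The tables $g_0$ and $g_1$ use the coarse targets $0$ and $\mathrm{wr}_1(z_1,\textit{new})$, with any $\hat u$ and any fine target. The table $g_2$ computes $z$, $\zeta$ and the tag $\mathrm{rd}(z)$ from its reading $x$, and proceeds as follows.

- On *new*, let $q=q^{\rm in}$. On *read*, let $q$ be the state whose codeword is nearest to $(-1)^r\zeta$. In both cases put $q'=\mathrm{nxt}(q,x)$ and $\hat u=\mathrm{out}(q')$. The fine target is the codeword of $q'$, and the next tag is $(1,\hat u)$.
- On $(i,\hat u)$, keep $\hat u$. The fine target is $\epsilon_i\epsilon_{i-1}\zeta$. The next tag is $(i+1,\hat u)$, or *read* if $i=2^r-1$.

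The coarse target is $\mathrm{wr}(z,\text{next tag})$.

By Lemma 1, every tag is read correctly. By Lemma 2 and (2), the fine register at step $k_{j+1}$ is decoded to the state written at step $k_j$. Induction on $j$ proves the claim. Each step of this argument uses only earlier drifts. ∎

## IV. Emulating Sampled Controllers

We now turn to nonlinear components. Only one coordinate of $f$ is restricted.

**Assumption 1.** The first coordinate of $f$ has the form
$$f_1(x,u,w)=a(x,w)+b(x,u),$$
with $a,b$ locally Lipschitz. There is $\beta>0$ such that $b(x,u+se_1)-b(x,u)\ge\beta s$ whenever $x\in X$, $s\ge0$ and $u,u+se_1\in U$.

Up to relabeling coordinates and changing signs, this covers every linear component with a nonzero input matrix, including those in the example of [1].

**Theorem 2.** *Let Assumption 1 hold. Fix $L,\tau,\omega,\bar t>0$ and a finite set $\hat U$ with $\mathbb B_\omega(\hat u)\subseteq U$ for all $\hat u\in\hat U$. There is an integer $J$ such that, for every controller $\mathcal C$ with $M$ states and outputs in $\hat U$, some table controller with period*
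$$h=\frac{\tau}{JM}$$
*has the following property. For every $\nu\in\mathcal W_L$, and as long as the trajectory stays in $X$, there is a sampling instant $t_0\in[h,\bar t]$ with*
$$\|\mu(t)-\mathrm{out}(q_j)\|\le\omega\qquad\text{for }t_0+j\tau\le t<t_0+(j+1)\tau.$$
*Here $(q_j)$ is the run of $\mathcal C$ on the readings at times $t_0+j\tau$.*

Theorem 1 alone does not give this. Counting the $\tau/h$ samples between two updates would multiply the number of states by $\tau/h$, while the fine register holds only $O(1/h)$ values in total. We instead make the first coordinate follow a line of nonzero slope, and read the time from the position.

*Proof.* We construct a controller $\mathcal C'$ with $O(M)$ states and period $H=2h$, and then apply Theorem 1 with $r=1$. No constant below depends on $M$ or $h$. We take $J$ large, so $h$ is as small as needed.

*(a) Constants.* Let $\bar\beta\ge\beta$ be a Lipschitz constant of $b$ in $u$ on $X\times U$. Put
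$$\sigma=\beta\omega/14,\qquad\omega_1=\sigma/\bar\beta\le\omega/2,\qquad D=2\chi+6\sigma,$$
and fix an integer $K>2D/\sigma+2$.

The functions $F_u(t)=f_1(\xi(t),u,\nu(t))$, for $u\in U$, have a common Lipschitz constant $\Lambda$ in $t$, independent of the trajectory. Choose an integer $R$ such that $T=\tau/R$ satisfies $\Lambda T\le\sigma$ and $2T\le\bar t$. Take $J$ divisible by $2R$ and such that the integer $N=T/H$ is at least 2.

The outputs of $\mathcal C'$ are $\hat u^s=\hat u+s\frac\omega2e_1$, for $\hat u\in\hat U$ and $s=\pm1$. By Assumption 1,
$$s\,(F_{\hat u^s}-F_{\hat u})\ge7\sigma.\tag{3}$$

Call $[jH,(j+1)H)$ *frame* $j$, for $j\ge1$. Let $Y_j$ be the first coordinate of the reading at time $jH$. Suppose that in each frame the applied input is within $\omega_1$ of the output $u$ of $\mathcal C'$; part (e) will ensure this. Then
$$Y_{j+1}-Y_j=H\,(F_u(jH)+r_j),\qquad|r_j|\le\sigma+O(h)\le2\sigma.\tag{4}$$
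In particular, $|Y_{j+1}-Y_j|\le DH$.

*(b) Estimating the velocity.* In frame $j$, $\mathcal C'$ stores its output $u$ and $\lfloor Y_j/(\sigma H)\rfloor\bmod K$. Given $Y_{j+1}$, there are fewer than $K$ possible values of $\lfloor Y_j/(\sigma H)\rfloor$, and they are consecutive. So $\mathcal C'$ recovers a number $\hat Y_j$ within $\sigma H/2$ of $Y_j$. With $x$ the current reading, it computes, for any $\hat u\in\hat U$,
$$\hat F_{\hat u}=\frac{Y_{j+1}-\hat Y_j}{H}+b(x,\hat u)-b(x,u).$$
By (4), this is within $\frac52\sigma+O(h)\le3\sigma$ of $F_{\hat u}((j+1)H)$. Since $\Lambda T\le\sigma$,
$$|\hat F_{\hat u}-F_{\hat u}(t)|\le4\sigma\quad\text{for the next }T\text{ time units.}\tag{5}$$

*(c) Reaching a grid point.* Fix any $\hat u\in\hat U$, and output $\hat u^{+1}$ in frame 1. At the start of frame 2, set $s=\operatorname{sign}\hat F_{\hat u}$. Output $\hat u^s$ until the first frame $j\ge2$ in which $Y_j$ is within $DH$ of $\sigma T\mathbb Z$, and let $t_0=jH$.

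By (3)–(5), each of the first $N$ frames of this search moves $Y$ in direction $s$ by at least $(7-4-2)\sigma H=\sigma H$, and by at most $DH$. In $N$ frames it would cover the grid spacing $\sigma T$. Hence $t_0\le(N+2)H\le2T\le\bar t$.

*(d) Keeping time.* From $t_0$ on, time is divided into blocks of $N$ frames. At the start of a block, $\mathcal C'$ holds an anchor $\bar y\in\sigma T\mathbb Z$ within $DH$ of $Y$. The first anchor is provided by (c).

If the block number is divisible by $R$, starting with block 0, then $\mathcal C'$ updates the state $q$ of $\mathcal C$ using the current reading. In every block it puts $\hat u=\mathrm{out}(q)$ and selects a slope
$$v\in\sigma\mathbb Z\setminus\{0\},\qquad|v-\hat F_{\hat u}|\le\sigma.$$
Thus $|v|\le\chi+4\sigma$.

In frame $i$ of the block, define the tracking error $E_i=Y-\bar y-viH$, and output $\hat u^s$ with $s=-\operatorname{sign}E_i$. By (3)–(5),
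$$s(E_{i+1}-E_i)\ge(7-4-2-1)\sigma H=0,\qquad|E_{i+1}-E_i|\le DH.$$
So $|E_i|\le DH$ for all $0\le i\le N$.

The controller stores only $i\bmod K$. Two distinct congruent values of $i$ give errors that differ by at least $K\sigma H>2DH$. Therefore the current reading and the stored residue determine $i$ exactly. When $i=N$, the next block starts with anchor $\bar y+vT\in\sigma T\mathbb Z$.

Every block lasts exactly $T$. So $\mathcal C$ is updated at the times $t_0+j\tau$, and the input stays within $\omega/2+\omega_1\le\omega$ of its output.

*(e) Removing the memory.* The controller $\mathcal C'$ stores $q$, the block number modulo $R$, an anchor, a slope, two residues modulo $K$, its output, and the stage of (c). Anchors and slopes range over bounded parts of fixed grids. Hence $\mathcal C'$ has at most $K_0M$ states, for a constant $K_0$.

For the input tolerance $\omega_1$, the map $P(x,u)=x_1+h\,b(x,u)$ is a predictor of radius $\rho=\beta\omega_1h$. Its drift, including the reading errors, is
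$$d_k=h\,a(\xi(kh),\nu(kh))+O(h^2).$$
Since $\xi$ and $\nu$ have bounded speed, $|\Delta d_k|\le K_1h^2$ for a constant $K_1$.

In Theorem 1, $\varrho$ is now a positive constant times $h$. Condition (2) holds if $2K_0K_1Mh^2<\varrho$. As $Mh=\tau/J$, this is true for large $J$. Theorem 1 thus implements $\mathcal C'$ with input error at most $\omega_1$, as (a) required. ∎

## V. Decentralized Controllers

### A. The Abstraction

We restate the hypotheses from [1] that we use. The abstraction has sampling period $\tau$, state and input quantization parameters $\eta,\omega>0$, precision parameters $\varepsilon,\tilde\varepsilon$, and abstract disturbance values $\widetilde W\subseteq W$.

**Assumption 2.** There are a smooth function $V$, constants $\lambda,\psi>0$, and $\mathcal K_\infty$ functions $\underline\alpha,\sigma_u,\sigma_d,\gamma$ with the following properties.

(i) For all states in $\mathbb R^n$, inputs in $U$ and disturbances in $W$,
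$$\underline\alpha(\|x-x'\|)\le V(x,x'),\qquad V(x',x)-V(x'',x)\le\gamma(\|x'-x''\|),$$
$$\partial_xV\,f(x,u,w)+\partial_{x'}V\,f(x',u',w')\le-\lambda V(x,x')+\sigma_u(\|u-u'\|)+\sigma_d(\|w-w'\|).$$

(ii) For each $\nu\in\mathcal W_L$ and each interval of length $\tau$, some $\hat w\in\widetilde W$ satisfies $\sigma_d(\|\nu(t)-\hat w\|)\le\sigma_d(\|\tilde\varepsilon\|)+\psi\tau$ on that interval.

(iii) With $c_\tau=(1-e^{-\lambda\tau})/\lambda$,
$$\gamma(\eta)\le c_\tau\big[\lambda\underline\alpha(\varepsilon)-\sigma_u(\omega)-\sigma_d(\|\tilde\varepsilon\|)-\psi\tau\big].$$

Item (ii) is the growth bound of [1, Sec. V]. Item (iii) is the first quantization condition of [1, Thm. 2], where the disturbance bisimulation is the sublevel set $V\le\underline\alpha(\varepsilon)$.

**Definition 3.** An *abstract closed loop* is a finite directed graph with nodes $Q$ and initial nodes $Q_0$. Each node $q$ carries an abstract state $\hat x_q$ and an input $\hat u_q\in\hat U$. For each $q$ and $\hat w\in\widetilde W$, there is a successor $q'$ such that $\hat x_{q'}$ is within $\eta$ of the state reached at time $\tau$ from $\hat x_q$ under the constant signals $\hat u_q,\hat w$.

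Every finite-memory strategy that wins against all abstract disturbances gives such a graph. Its nodes are the reachable pairs of an abstract state and a memory state.

### B. Controller Refinement

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\mathbb B_{\omega/2}(\hat u)\subseteq U$ for all $\hat u\in\hat U$. Consider an abstract closed loop such that every ball $\mathbb B_{\varepsilon+\chi\tau}(\hat x_q)$ lies in the interior of $X$. Let $X_0$ be compact, with*
$$\min_{q\in Q_0}V(\hat x_q,x)<\underline\alpha(\varepsilon)\qquad\text{for all }x\in X_0.\tag{6}$$
*Then there is a table controller such that every trajectory from $X_0$ with $\nu\in\mathcal W_L$ stays in the interior of $X$ and satisfies*
$$V(\hat x_{q_j},\xi(j\tau))\le\underline\alpha(\varepsilon)\qquad(j\ge0)\tag{7}$$
*along some path $q_0,q_1,\dots$ from $Q_0$. Its period is $\tau/(J(|Q|+1))$, where $J$ depends on the graph and on $X_0$ only through the margin in (6).*

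*Proof.* Write $\bar V=\underline\alpha(\varepsilon)$. Choose $\mathfrak m>0$ such that the left side of (6) is at most $\bar V-\mathfrak m$ on $X_0$, and
$$\mathfrak m\le c_\tau\big[\sigma_u(\omega)-\sigma_u(\omega/2)\big].$$
Let $L_V$ be a Lipschitz constant of $V$ on $X\times X$. Choose $\bar t\le\tau$ with $L_V\chi\bar t\le\mathfrak m/4$ and $L_V\bar t^{\,2}\le\mathfrak m/4$.

Define a controller on $Q\cup\{q^{\rm in}\}$. On reading $x$, it moves to a successor $q'$ that minimizes $V(\hat x_{q'},x)$, and outputs $\hat u_{q'}$. The successors of $q^{\rm in}$ are the nodes of $Q_0$. Apply Theorem 2 with input tolerance $\omega/2$ and delay bound $\bar t$.

We claim that, as long as the trajectory stays in $X$,
$$V(\hat x_{q_j},\xi(t_0+j\tau))\le\bar V-\mathfrak m/4.\tag{8}$$
Minimizing at the reading instead of the true state loses at most $2L_Vh^2\le\mathfrak m/2$. At time $t_0$, some initial node has value at most $\bar V-3\mathfrak m/4$. This proves (8) for $j=0$.

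Suppose (8) holds for $j$. Take $\hat w$ from Assumption 2(ii), and the corresponding successor $q'$ from Definition 3. Integrating Assumption 2(i) over one period, and then using (iii), gives
$$
\begin{aligned}
V(\hat x_{q'},\xi(t_0+(j+1)\tau))
&\le e^{-\lambda\tau}\bar V+c_\tau\big[\sigma_u(\omega/2)+\sigma_d(\|\tilde\varepsilon\|)+\psi\tau\big]+\gamma(\eta)\\
&\le\bar V-\mathfrak m.
\end{aligned}
$$
The selected successor therefore satisfies (8).

At any time before leaving $X$, the state is within $\chi\tau$ of its value at the last update, or at time 0 if there has been no update. By (8) or (6), that value is within $\varepsilon$ of some $\hat x_q$. So the trajectory cannot reach the boundary of $X$.

Finally, replacing $t_0+j\tau$ by $j\tau$ in (8) costs at most $L_V\chi\bar t\le\mathfrak m/4$. This gives (7). ∎

### C. Networks

In a network, the disturbance of component $i$ is the tuple of states of its neighbors $\mathcal N(i)$, so $W_i=\prod_{j\in\mathcal N(i)}X_j$.

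**Corollary 1.** *Suppose each component of a finite network satisfies the hypotheses of Theorem 3 with $L=\max_j\chi_j$. Under the local table controllers, every component satisfies (7) for every initial state in $\prod_iX_{0,i}$. The controllers do not communicate.*

*Proof.* Suppose $t^*$ is the first time at which some component reaches the boundary of its set $X_i$. On $[0,t^*]$, every disturbance is $L$-Lipschitz and takes values in its set $W_i$. Extend the disturbances constantly after $t^*$. Theorem 3 places all states at $t^*$ in the interiors, a contradiction. Hence Theorem 3 applies for all time. ∎

**Remark 1.** Every property that follows from (7) and the speed bound $\chi$ is preserved. This includes specifications handled by shrinking the labeled sets to absorb the abstraction and inter-sample errors. No precision is lost because the term $\sigma_u(\omega)$ is needed in [1] only to match concrete inputs by abstract ones. In the direction used for refinement, it is available for storage.

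## VI. An Example with Matching Bounds

Let $\Sigma_n$ be the component
$$\dot\xi=-\xi+\mu+\nu,\qquad X=[-3,3]^n,\quad U=[-7,7]^n,\quad\xi(0)=0,$$
with exact readings. For $0<\kappa\le1$, $r\ge1$ and $0<L<\infty$, the admissible disturbances satisfy $\|\nu\|\le\kappa$ and have an $L$-Lipschitz $(r-1)$-th derivative. We write $L=\infty$ when all measurable signals bounded by $\kappa$ are admissible. The speed in $X$ is at most 11.

Let $s_0$ be the first time with $\xi_1\le-1$. Let $s_j'$ be the first time after $s_j$ with $\xi_1\ge1$, and $s_{j+1}$ the first time after $s_j'$ with $\xi_1\le-1$. *Lap* $j$ is the interval $[s_j,s_{j+1}]$. It is *long* if $\xi_1\ge2$ somewhere in it.

The specification $\varphi_M$ requires that the trajectory stay in $X$, that it complete infinitely many laps, and that lap $j$ be long exactly when $M$ divides $j$.

**Theorem 4.** *For all $n,r\ge1$ there are $c,C>0$ with the following properties, where $\theta=\min\{\kappa,Lh^r\}$.*

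*(i) If an eventually static controller with period $h\le1/25$ enforces $\varphi_M$, then*
$$M\le C\,h^{1-n}\theta^{-n}.$$
*For $L=\infty$, this holds even if disturbances are constant on each sampling interval.*

*(ii) If $h\le c$, $\theta\le c$ and $M\le c\,h^{1-n}\theta^{-n}$, then a table controller with period $h$ enforces $\varphi_M$.*

Once $Lh^r<\kappa$, the amplitude of the coupling drops out of both bounds.

*Proof of (i).* Consider the trajectory with $\nu=0$. Choose $M$ consecutive laps that begin after the controller has become static.

During $(s_j,s_j')$, the first coordinate passes from $-1$ to $1$, changing by at most $11h$ per sample. It is therefore sampled in each of the intervals
$$-\tfrac12+24ih+[0,11h],\qquad0\le i<\lfloor1/(24h)\rfloor.$$
Select one sample in each interval. There are at least $1/(48h)$ of them, and their states are at least $13h$ apart.

Fix a smooth, nonnegative, nonzero function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $|\phi^{(r)}|\le1$. If $L=\infty$, use $\phi=1$ instead. For a selected sample $k$ and $v\in[-1,1]^n$, apply
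$$\nu((k-1)h+t)=\theta\,\phi(t/h)\,v\qquad(0\le t<h),$$
and $\nu=0$ at all other times. This disturbance is admissible.

As $v$ varies, $\xi(kh)$ fills a cube centered at the unperturbed state. Its radius is between $c_1\theta h$ and $h$, where $c_1=e^{-1}\int_0^1\phi$. Throughout the perturbed step, $|\xi_1|\le\frac12+12h<1$. So every perturbed trajectory is still in the part $(s_j,s_j')$ of lap $j$ at time $kh$.

All these cubes lie in $X$, and cubes from the same lap are disjoint. Suppose cubes from laps $j$ and $j'$ share a point. From that point on, the two trajectories have the same disturbance and the same static feedback, so they coincide. Lap $j+i$ of one is then long exactly when lap $j'+i$ of the other is, for every $i\ge0$. This forces $j\equiv j'\pmod M$, and so $j=j'$.

Thus all the cubes are disjoint, and
$$M\cdot\frac1{48h}\cdot(2c_1\theta h)^n\le6^n.\qquad∎$$

*Proof of (ii).* We construct a finite-state controller with period $H=2^rh\le10^{-3}$ and outputs in $\{-6,6\}^n$, which tolerates input errors of norm 1. Under such errors, each coordinate moves in the direction of its output with speed between 1 and 11 while the state is in $X$. The controller starts at time $2h$, when $\|\xi\|\le11H$.

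*(a) The first coordinate.* The controller maintains a residue $j$ modulo $M$, initially $M-1$. It moves $\xi_1$ down until it reads $\xi_1\le-1$, and then increments $j$. It moves $\xi_1$ up until it reads $\xi_1\ge2$ if $j=0$, or $\xi_1\ge1$ otherwise. It then repeats. Overshoots are at most $11H$, so the laps are as required.

*(b) Storing part of $j$ in the other coordinates.* Let
$$\Gamma=44H,\qquad G=\lfloor1/\Gamma\rfloor,\qquad B=\lceil M/G^{n-1}\rceil.$$
Let $\pi(0),\pi(1),\dots$ traverse $\{0,\dots,G-1\}^{n-1}$ in unit steps, starting at 0 and visiting each point once. For $n=1$, this grid is a single point. Assign to $0\le j<M$ the *lane*
$$l(j)=\pi\big(\lfloor\min\{j,M-j\}/B\rfloor\big).$$
Cyclically consecutive residues have equal or adjacent lanes, and each lane is used by at most $2B$ residues.

Drive each of the last $n-1$ coordinates toward the corresponding coordinate of $\Gamma l(j)$, using the sign of the error. An error larger than $\Gamma/4=11H$ decreases by at least $H$ per period. An error at most $\Gamma/4$ stays at most $\Gamma/4$.

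The initial error is at most $5\Gamma/4$. Such an error returns to $\Gamma/4$ within $44H\le0.044$ time units, before the next increment of $j$. An increment moves the target by at most $\Gamma$. So the error never exceeds $5\Gamma/4$, and the state stays in $X$.

Since $5\Gamma/4<3\Gamma/2$, the reading and the residues of $l(j)$ modulo 3 determine $l(j)$. The controller needs to store only these residues, the rank of $j$ within its lane, and its output. It has $M'=O(B)$ states.

*(c) Removing the memory.* For tolerance $\omega=1$, the map $P(x,u)=e^{-h}x+(1-e^{-h})u$ is a predictor of radius $h/2$, with $\ell=n$. Its drift is
$$d_k=\int_0^he^{t-h}\nu(kh+t)\,dt.$$
Hence $\|\Delta^rd_k\|\le h\min\{2^r\kappa,Lh^r\}\le2^r\theta h$.

We also have $\|\Delta d_k\|=O(h\theta^{1/r})$. If $\theta=\kappa$, this follows from $\|\Delta d_k\|\le2\kappa h$. Otherwise it follows from $\|\dot\nu\|=O(L^{1/r})$. That bound is immediate for $r=1$. For $r\ge2$, the Taylor polynomial of degree $r-1$ of $\nu$ at $t$ is bounded by 2 on $[t,t+L^{-1/r}]$. Equivalence of norms on polynomials then bounds its derivative at $t$ by $O(L^{1/r})$.

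In Theorem 1, $\varrho$ is a positive constant times $h$. So (2) holds when $\theta$ and $\theta\lceil M'^{1/n}\rceil$ are small enough. The hypotheses give $B=O(1+c\,\theta^{-n})$, and hence
$$\theta\lceil M'^{1/n}\rceil=O(c+c^{1/n}).$$
All implied constants depend only on $n$ and $r$. Choosing $c$ small completes the proof. ∎

The scalar case marks three limits on further improvement.

**Corollary 2.** *Consider $\Sigma_1$ with $r=1$ and periods $h\le1/25$.*

*(a) The dependence on $M$ in Theorem 2 is optimal. For $\kappa=\omega=1$ and $\tau=\bar t=10^{-3}$, there are controllers with $O(M)$ states whose emulation requires $h\le C/(LM)$ whenever $M>C$.*

*(b) For $M>C/\kappa$, no eventually static controller enforces $\varphi_M$ in the sampled model of [1], at any such period. Yet a finite-state controller enforces it against all measurable disturbances bounded by $\kappa$. For each finite $L$, a table controller enforces it at all sufficiently small periods.*

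*(c) If every point of $[-\frac12,\frac12]$ is an initial state and $M\ge2$, no single table $u_k=g(\xi(kh))$ enforces $\varphi_M$. Some start-up is therefore necessary in Theorem 2.*

*Proof.* The controller in part (a) of the last proof has $O(M)$ states. At period $10^{-3}$, it enforces $\varphi_M$ from all of $[-\frac12,\frac12]$. It does so against measurable disturbances, input errors of norm 1, and an initial delay of $10^{-3}$.

(a) Any emulation of this controller enforces $\varphi_M$. Theorem 4(i) gives $M\le C/\min\{1,Lh\}$.

(b) The sampled model of [1] chooses the disturbance independently in each period. It therefore includes all signals that are constant on sampling intervals. Apply Theorem 4(i) with $L=\infty$, and Theorem 4(ii) with finite $L$.

(c) Under $\nu=0$, some sample between $s_0'$ and $s_1$ lies in $[-\frac12,\frac12]$. Use it as a new initial state. The new lap 0 is the old lap 1, which is not long. ∎

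## VII. Conclusion

For neighbors of bounded speed and one actuator with a neighbor-independent gain, the controllers of [1] need no internal memory after two samples. This holds for every finite-memory abstract strategy, at unchanged precision, from initial states strictly inside the relation. The sampling rate grows linearly with the number of controller states, and this order is optimal. The gain comes from the regularity of the neighbors across sampling instants, which the sampled model behind disturbance bisimulation discards.

The construction trades writable memory for large tables and precise sensing; it does not reduce total storage. We do not know whether one start-up sample always suffices, or whether Theorem 2 remains true when the neighbors modulate the gain of every actuator.

## References

[1] K. Mallik, A.-K. Schmuck, S. Soudjani, and R. Majumdar, "Compositional abstraction-based controller synthesis for continuous-time systems," arXiv:1612.08515.

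[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[3] S. Dziembowski, M. Jurdziński, and I. Walukiewicz, "How much memory is needed to win infinite games?" in *Proc. LICS*, 1997.

[4] A. Girard, "Controller synthesis for safety and reachability via approximate bisimulation," *Automatica*, vol. 48, 2012.

[5] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[6] J. Calbert, S. Mattenet, A. Girard, and R. M. Jungers, "Memoryless concretization relation," arXiv:2403.09556.

[7] J. Calbert, A. Girard, and R. M. Jungers, "Characterizing simulation relations through control architectures in abstraction-based control," arXiv:2410.06083.

[8] G. Delimpaltadakis and G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

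[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[10] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[11] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] G. A. Di Luna, P. Flocchini, N. Santoro, and G. Viglietta, "TuringMobile: A Turing machine of oblivious mobile robots with limited visibility and its applications," in *Proc. DISC*, 2018.

[13] E. L. Hahn, "Spin echoes," *Phys. Rev.*, vol. 80, 1950.

[14] J.-P. Allouche and J. Shallit, "The ubiquitous Prouhet–Thue–Morse sequence," in *Sequences and Their Applications*. Springer, 1999.

[15] K. Khodjasteh and D. A. Lidar, "Fault-tolerant quantum dynamical decoupling," *Phys. Rev. Lett.*, vol. 95, 2005.
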